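# HOW MUCH FORGETTING CAN GRADUAL FINE-TUNING HIDE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resolution lost in a model update can be measured by how much the old confidence score improves the best recalibration of the new one. We ask how small the total measured loss can be when the same update is delivered in $T$ installments, each compared only with the one before. Consider two different calibrated scores with the same distribution, bounded away from 0 and 1. We determine the order of this minimum for every such pair. It is a weighted modulus of smoothness of their quantile function at scale $T^{-1/2}$, and it depends only on unlabeled score pairs. Every decay exponent between $1/2$ and $1$ occurs. For continuous positive densities we also find the exact leading constant, which is one quarter of the least action of an incompressible flow carrying one score to the other.

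## 1 INTRODUCTION

Anonymous (2026) observes that a fine-tuned score can merge inputs that its predecessor separated, and that no recalibration of the new score undoes this. Proposition 2.1 of that paper measures the damage by the gap in Brier risk between the best rule that sees the new score and the best rule that sees both. The paper suggests checking for this effect to decide whether the predecessor is useful, and names continual updates as a next step.

Under continual updates the check would be run at every release, against the previous release. We ask how much these checks can miss. Fix the first score $p$ and the last score $q$. Let $\Lambda_T(p,q)$ be the infimum of the sum of the $T$ gaps, over all choices of intermediate checkpoints. Every history from $p$ to $q$ reveals at least this much loss, and some history reveals essentially no more.

The closest tool we know is the Cauchy–Schwarz argument used for chains of learners (Kearns et al., 2025). For equally accurate endpoints it gives $\Lambda_T\ge \mathbb E(p-q)^2/(4T)$. We show that this bound can be off by a factor of order $\sqrt T$, and that its constant is not sharp even for smooth score distributions. Our contributions are as follows.

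- **The rate for every pair.** For calibrated scores with a common law, $\Lambda_T$ has the order of an explicit integral. We characterize when it decays as $T^{-1/2}$ and when as $T^{-1}$ (Sec. 4.1).
- **An exact limit.** For continuous positive densities, $4T\Lambda_T$ converges to a least action for two coupled incompressible fluids, formed by the correct and the incorrect answers (Sec. 4.2).
- **Endpoints with different laws.** We determine $\Lambda_T(p,q)+\Lambda_T(q,p)$ up to constant factors and an additive $O(1/T)$ (Sec. 4.3).

Earlier work is discussed in App. A, and the proofs are in Apps. B–E.

## 2 Why Consecutive Comparisons Are Not Enough

Let $Y\in\{0,1\}$ indicate that a fixed answer is correct. All checkpoints score this same answer. A score $p$ is *calibrated* if $\mathbb E[Y\mid p]=p$. The resolution lost in replacing a score $z$ by $z'$ is

$$\ell(z\to z'):=\inf_f\mathbb E(Y-f(z'))^2-\inf_R\mathbb E(Y-R(z,z'))^2=\mathbb E\big(\mathbb E[Y\mid z,z']-\mathbb E[Y\mid z']\big)^2 .$$

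A *history* from $p$ to $q$ is a sequence of scores $p=z_0,z_1,\dots,z_T=q$ on an extension of the probability space. We study

$$\Lambda_T(p,q):=\inf_{\text{histories}}\ \sum_{t=1}^T\ell(z_{t-1}\to z_t).$$

Only the joint law of $(Y,p,q)$ matters. When the input determines $Y$, as for benchmark questions, every history can be realized by functions of the input and a random seed.

**A rotating probe.** Let $G_1,G_2,G_3$ be standard Gaussians, independent of each other and of $Y$. Consider the linear probes

$$z_t=(Y+G_1)+G_2\cos(\pi t/T)+G_3\sin(\pi t/T).$$

Each has noise variance 2. The first and last together recover $Y+G_1$, so $\ell(z_0\to z_T)$ is a positive constant. For two consecutive probes, their average is sufficient for $Y$ and has noise variance $1+\cos^2(\pi/2T)$. Each installment therefore loses $O(T^{-2})$, and all of them together lose $O(1/T)$.

**A collapse.** Take two equally likely subjects, each split evenly into groups with correctness probabilities 0.2 and 0.8. The predecessor separates the groups of the first subject and reports 0.5 on the second. The fine-tuned model does the reverse. Then $\Lambda_1=0.045$. This loss can also be hidden, but Cor. 4.2 shows that the best possible rate is only $T^{-1/2}$.

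## 3 Ranks and the Crossing Profile

Let $p$ and $q$ be calibrated with a common law $\mu$. No evaluation of one score at a time can distinguish them.

**Ranks.** Let $Q$ be the quantile function of $\mu$. Break ties with independent randomness to write $p=Q(U)$ and $q=Q(V)$, with $U,V$ uniform on $(0,1)$. The *crossing profile* is

$$\Phi(u):=\mathbb P(U\le u<V)=\mathbb P(V\le u<U).$$

It is the mass that the update promotes past rank $u$. It is 1-Lipschitz and vanishes at 0 and 1.

**Modulus.** Define

$$\omega_T:=\int_0^1\Big[Q\Big(u+\frac{\Phi(u)}{\sqrt T}\Big)-Q\Big(u-\frac{\Phi(u)}{\sqrt T}\Big)\Big]^2du .$$

This is the mean squared width of a confidence bin centered at rank $u$ with mass $2\Phi(u)/\sqrt T$.

For an open interval $I$ of scores, let $\chi(I):=\mathbb P(p\wedge q\le\inf I,\ p\vee q\ge\sup I)$ be the probability that the update crosses $I$. Below, $c>0$ is universal and $C_\alpha$ depends only on $\alpha>0$.

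## 4 Theoretical Results

### 4.1 How fast can the measured loss vanish?

**Theorem 4.1 (Rate for every pair).** *Let $p,q$ be calibrated with a common law supported in $[\alpha,1-\alpha]$. For $T\ge100$,*

$$c\,\omega_T\ \le\ \Lambda_T(p,q)\ \le\ C_\alpha\Big(\omega_T+\frac{\|\Phi\|_\infty}{T}+\frac1{T^2}\Big).$$

*Moreover, $\omega_T\ge(\mathbb E|p-q|)^2/(2T)$. Hence $\Lambda_T\asymp\omega_T$ whenever $\mathbb P(p\ne q)>0$, with constants depending only on $\alpha$ and $\mathbb E|p-q|$.*

The upper bound repeatedly pools and separates small masses from neighboring confidence levels. A planar multicommodity flow theorem shows that these operations can deliver every input to its prescribed destination.

**Corollary 4.2 (Possible rates).** *In Thm. 4.1, suppose $\mathbb P(p\neq q)>0$.*

1. *If some open interval has $\mu(I)=0<\chi(I)$, then $\Lambda_T\asymp T^{-1/2}$. Otherwise $\Lambda_T=o(T^{-1/2})$.*
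2. *We have $\Lambda_T\asymp T^{-1}$ if and only if the measure $\Phi\,dQ$ has a square-integrable density. If $\mu$ is supported on an interval and has an a.e. positive density $\rho$ there, the condition is $\int \mathbb P(p\le x<q)^2\rho(x)^{-1}dx<\infty$.*
3. *Suppose $\mu$ is supported on an interval with density $\rho(x)\asymp|x-x_0|^\beta$, where $\beta\ge0$ and $\mathbb P(p\le x_0<q)>0$. Then*

$$\Lambda_T\asymp\begin{cases}T^{-1},&\beta<1,\\ T^{-1}\log T,&\beta=1,\\ T^{-\frac12-\frac1{1+\beta}},&\beta>1.\end{cases}$$

**Interpretation.** An input can change its confidence cheaply only by taking small steps among other inputs. Where few inputs have intermediate confidence, some must first be moved there, which itself costs resolution. Populating a gap with mass $m$ costs order $m$, and carrying mass $\Phi$ through it in $T$ steps costs order $\Phi^2/(Tm)$. The two balance at $m=\Phi/\sqrt T$, the scale in $\omega_T$. In particular, finitely valued endpoints always give the rate $T^{-1/2}$, even though the intermediate checkpoints are unrestricted.

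### 4.2 The leading constant as a least action

An *admissible flow* from $p$ to $q$ is a joint law of $(Y,Z,S,v)$ with the following properties. The path $Z=(Z_s)_{s\in[0,1]}$ is absolutely continuous, and $(Y,Z_0,Z_1)$ has the law of $(Y,p,q)$. The time $S$ is uniform on $[0,1]$ and independent of $(Y,Z)$. The velocity $v$ is square-integrable and satisfies

$$\mathbb E[v\mid Y,Z,S]=\dot Z_S,\qquad \mathbb E[Y\mid S,Z_S,v]=Z_S. \tag{4.1}$$

The first condition allows rapid oscillation around the path. The second says that the score stays calibrated and that its velocity adds no information about $Y$. Let $\mathcal A(p,q):=\inf\mathbb E v^2$ over admissible flows.

**Theorem 4.3 (Exact limit).** *Let $p,q$ be calibrated with a common density that is continuous and positive on $[a,b]\subset(0,1)$ and zero elsewhere. For every joint law of $(Y,p,q)$ with these properties,*

$$\lim_{T\to\infty}T\,\Lambda_T(p,q)=\tfrac14\,\mathcal A(p,q)<\infty .$$

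**Interpretation.** Condition (4.1) forces the law of $(Y,Z_s)$ to be constant in $s$ (Lem. E.1). Given either label, $Z$ is thus a generalized incompressible flow in the sense of Brenier (1989). The two fluids must share the same velocity distribution at each point.

Let $\sigma_y^2$ and $\cos\theta_y$ be the common variance and the correlation of $p,q$ given $Y=y$, with $\theta_y\in[0,\pi]$. Given $Y=y$, the centered path stays on a sphere of radius $\sigma_y$ in $L^2$, so its length is at least $\sigma_y\theta_y$. Unless $p=q$ almost surely,

$$\mathcal A(p,q)\ \ge\ \sum_y\mathbb P(Y=y)\,\sigma_y^2\theta_y^2\ >\ \sum_y\mathbb P(Y=y)\,\sigma_y^2(2-2\cos\theta_y)=\mathbb E(p-q)^2 .$$

The Cauchy–Schwarz bound is therefore never asymptotically attained in this setting.

### 4.3 From equally good models to arbitrary endpoints

For calibrated $p,q$ with arbitrary laws, let $\mu$ be the law of $p$ and put $\Pi_p(x):=\mathbb E(p-x)_+$. Define

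$$\zeta:=2\int_0^1|\Pi_p-\Pi_q|\,dx,\qquad \Omega_T:=\sup_{\mathcal I}\sum_{I\in\mathcal I}\frac{|I|^2\chi(I)^2}{T\mu(I)+\sqrt T\,\chi(I)} .$$

The supremum is over finite families of disjoint open intervals, with $0/0=0$.

**Theorem 4.4 (Arbitrary laws).** *If $p,q$ are calibrated and $p\in[\alpha,1-\alpha]$, then for all $T\ge1$,*

$$c\,(\zeta+\Omega_T)\ \le\ \Lambda_T(p,q)+\Lambda_T(q,p)\ \le\ C_\alpha\big(\zeta+\Omega_T+T^{-1}\big).$$

**Interpretation.** The term $\zeta$ pays for changing the distribution of confidence, and subdivision does not reduce it. The term $\Omega_T$ pays for changing which input receives which confidence. The two directions differ by exactly $\mathbb Eq^2-\mathbb Ep^2$ (App. B). The same bounds therefore hold for $\Lambda_T(p,q)$ alone whenever $q$ has no smaller Brier risk than $p$.

## 5 Discussion

**Which checkpoint to keep.** Small losses at every release, even with a small sum, do not show that the first checkpoint is redundant. They do limit how far confidence has been rearranged. The limit is $\omega_T\lesssim\sum_t\ell(z_{t-1}\to z_t)$, and Thm. 4.1 shows that its order is best possible for each pair.

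**Scope and outlook.** The results concern population quantities. The lower bounds hold for every history. The upper bounds construct checkpoints using the labels, and we do not claim that gradient training follows them. We have not determined the leading constant in the $T^{-1/2}$ regime, or the order of the one-way loss when $q$ is strictly more accurate than $p$.

## A Related Work

**Comparing successive models.** The one-step loss is the gap studied by Anonymous (2026). It vanishes when the new score is sufficient for the pair, which is stronger than dominance in the sense of Blackwell (1953). Brooks et al. (2024) study such comparisons of jointly distributed signals, including their failure to be transitive. *The Do-No-Harm Contract* uses a martingale condition as a requirement on model updates. Kearns et al. (2025) bound the movement of predictions along a chain by improvements in squared error, and Wang et al. (2026) evaluate calibration across checkpoints empirically. To our knowledge, the finite-$T$ cost of connecting two prescribed, jointly distributed scores has not been determined in this literature.

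**Mathematical antecedents.** Dissipation of order squared length over time is familiar from finite-time thermodynamics (Salamon & Berry, 1983). Here the endpoints have the same law, so the length comes entirely from their coupling. Relaxing least action to random paths is due to Brenier (1989). Approximating such flows and then correcting their endpoints is in the spirit of Shnirelman (1994). The quantity $\omega_T$ is a squared variable-step modulus of the kind studied by Ditzian & Totik (1987). The quantity $\zeta$ is twice Zolotarev's second-order distance, and Bołbotowski & Bouchitté (2024) develop its representation through a common convex-order majorant. A related $\sqrt T$ scale appears in Mertens & Zamir (1977).

## B Notation and Basic Inequalities

**Gluing.** The loss of a step depends only on the law of $(Y,z_{t-1},z_t)$. Histories can be attached conditionally on their endpoints and $Y$, so

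$$\Lambda_{T+T'}(z,z'')\le\Lambda_T(z,z')+\Lambda_{T'}(z',z'').$$

Repeating a score costs nothing, so $\Lambda_T$ is nonincreasing in $T$.

**Two-way loss.** Replacing each $z_t$ by $p_t=\mathbb E[Y\mid z_t]$ increases no loss. For such a calibrated history, put $r_t=\mathbb E[Y\mid p_{t-1},p_t]$, $D_t=p_t-p_{t-1}$, and

$$\Gamma:=\sum_t\big\{\mathbb E(r_t-p_t)^2+\mathbb E(r_t-p_{t-1})^2\big\}=2\sum_t\ell(p_{t-1}\to p_t)+\mathbb Eq^2-\mathbb Ep^2 .$$

The identity holds because $\mathbb E[r_t\mid p_s]=p_s$ for $s\in\{t-1,t\}$. Reversing histories gives $\Lambda_T(q,p)=\Lambda_T(p,q)+\mathbb Eq^2-\mathbb Ep^2$. Hence $\inf\Gamma=\Lambda_T(p,q)+\Lambda_T(q,p)$.

If $\phi'$ is 2-Lipschitz, Taylor's formula gives $|\mathbb E\phi(r_t)-\mathbb E\phi(p_s)|\le\mathbb E(r_t-p_s)^2$ for $s\in\{t-1,t\}$. Summing these bounds, and using $(x+y)^2\le2x^2+2y^2$, we obtain

$$|\mathbb E\phi(p_t)-\mathbb E\phi(p)|\le\Gamma\quad\text{for all }t,\qquad \sum_t\mathbb ED_t^2\le2\Gamma. \tag{B.1}$$

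**Rank grids.** Write $h=T^{-1/2}$ and $W(u)=[u-h\Phi(u),u+h\Phi(u)]$. Both ends of this window are nondecreasing in $u$.

For $0<\sigma<1$, a *$\sigma$-grid* consists of one sequence $(u_k)_{k\in\mathbb Z}$ in each component of $\{\Phi>0\}$, with $u_{k+1}=u_k+\sigma\Phi(u_k)$. The map $u\mapsto u+\sigma\Phi(u)$ is an increasing homeomorphism of the component without fixed points. The grid intervals $[u_k,u_{k+1})$ therefore partition the component. Since $\Phi$ is 1-Lipschitz,

$$1-\sigma\le\Phi(u_{k+1})/\Phi(u_k)\le1+\sigma. \tag{B.2}$$

Sums over a grid include all components.

## C Lower Bounds

**Lemma C.1.** *Every calibrated history satisfies $\Gamma\ge\zeta$ and $\Gamma\ge\Omega_T/17$.*

*Proof.* Since $\mathbb Ep=\mathbb Eq$, we have $\mathbb E\phi(q)-\mathbb E\phi(p)=\int\phi''(\Pi_q-\Pi_p)$. Taking $\phi''=2\operatorname{sign}(\Pi_q-\Pi_p)$ in (B.1) proves the first claim.

For the second, fix disjoint intervals and weights $\lambda_I\in[0,1]$. Define

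$$\psi(x)=\sum_I\lambda_I\frac{|I|}{\pi}\sin\Big(\pi\frac{x-\inf I}{|I|}\Big)\mathbf 1_I(x),\qquad \phi=\psi^2,\qquad \Psi'=\psi .$$

Then $\psi\ge0$ is 1-Lipschitz and $\phi'$ is 2-Lipschitz. Along every path,

$$|\Psi(p_t)-\Psi(p_{t-1})|\le\psi(p_{t-1})|D_t|+\tfrac12D_t^2\le\tfrac h2\phi(p_{t-1})+h^{-1}D_t^2 .$$

Sum over $t$, take expectations, multiply by $h$, and apply (B.1). This gives

$$\tfrac52\Gamma\ \ge\ h\,\mathbb E|\Psi(q)-\Psi(p)|-\tfrac12\mathbb E\phi(p)\ \ge\ \sum_I\frac{|I|^2}{\pi^2}\Big(2\lambda_Ih\chi(I)-\tfrac12\lambda_I^2\mu(I)\Big).$$

Put $H(m,x)=x^2/(m+x)$, so that the summand in $\Omega_T$ is $|I|^2H(\mu(I),h\chi(I))$. With $\lambda_I=h\chi(I)/(\mu(I)+h\chi(I))$, the last bracket is at least $\frac32H(\mu(I),h\chi(I))$. Finally, $3/(5\pi^2)>1/17$. □

**Lemma C.2.** *For a common law and $T\ge100$, we have $\Omega_T\ge c\,\omega_T$.*

*Proof.* Take a $2h$-grid and let $I_k=(Q(u_{k-1}),Q(u_{k+2}))$. By (B.2), $W(u)\subseteq[u_{k-1},u_{k+2}]$ for $u\in[u_k,u_{k+1}]$. Hence

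$$\omega_T\le\sum_k2h\Phi(u_k)|I_k|^2 .$$

Since $h\le1/10$, we have $\mu(I_k)\le u_{k+2}-u_{k-1}\le7h\Phi(u_k)$. For nonempty $I_k$ we also have

$$\chi(I_k)\ge\mathbb P(U\le u_{k-1},V>u_{k+2})\ge(1-7h)\Phi(u_k)\ge0.3\,\Phi(u_k).$$

Thus $H(\mu(I_k),h\chi(I_k))\ge c\,h\Phi(u_k)$. The intervals $I_k$ with $k$ in one residue class modulo 3 are disjoint, which finishes the proof. □

The two lemmas prove the lower bounds in Thms. 4.1 and 4.4.

## D Upper Bounds

### D.1 Routing by Pooling (Lem. D.1 and Proof)

We use the following theorem of Okamura & Seymour (1981). Consider a finite undirected plane graph with nonnegative edge capacities, and demands between vertices of its outer face. Suppose that, for every vertex set, the capacity leaving it is at least the demand that it separates. Then all demands can be routed simultaneously by a fractional flow.

**Lemma D.1.** *Let $i,j$ be scores in $\{1,\dots,n\}$ such that $(Y,i)$ and $(Y,j)$ have the same law. Put $m_k=\mathbb P(i=k)$, and suppose $g_k=\mathbb E[Y\mid i=k]\in[\alpha,1-\alpha]$. Let $K\in\mathbb N$, and let $w_k\ge0$, with $w_0=w_n=0$, satisfy*

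$$w_{k-1}+w_k\le m_k,\qquad \mathbb P(i\wedge j\le k<i\vee j)\le\alpha Kw_k .$$

*Then, with $R=K+4n$,*

$$\Lambda_{2R}(i,j)\le\frac R2\sum_{k<n}w_k(g_{k+1}-g_k)^2 .$$

*Proof.* Call the score values *cells*, and call the pair $(k,k+1)$ *link $k$*. A round has two steps. First, both cells of each link $k$ send mass $w_k$ to a common buffer, which is a new score value, and all other mass stays. Second, the buffer returns mass $w_k$ to each cell.

We require every mass leaving, entering, or staying at cell $k$ to have label mean $g_k$. The first step then loses $\frac12\sum_kw_k(g_{k+1}-g_k)^2$, and the second loses nothing. It remains to realize $R$ rounds with the prescribed endpoints.

Fix a label $y$ and put $c_k=\mathbb P(Y=y\mid i=k)\ge\alpha$. Draw cell $k$ at the points $(t,k)$ for $t=0,\frac12,1,\dots,R$. Draw the buffer of link $k$ in round $t$ at $(t-\frac12,k+\frac12)$. Give each edge at cell $k$ a capacity equal to $c_k$ times its mass in the scheme above. The demand from $(0,k)$ to $(R,l)$ is $\mathbb P(Y=y,i=k,j=l)$. This is a plane graph with all terminals on its outer face.

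Take any vertex set. For integer $t$, let $S_t$ be its set of cells at time $t$, and let $\partial S_t$ be the links with exactly one cell in $S_t$. Let $b=\min_t\sum_{k\in\partial S_t}w_k$, attained at $t_*$. The separated demand is at most

$$\sum_{k\in S_0\triangle S_{t_*}}c_km_k+\sum_{k\in S_{t_*}\triangle S_R}c_km_k+\alpha Kb. \tag{D.1}$$

Say that cell $k$ *flips* in round $t$ if $k\in S_{t-1}\triangle S_t$. Its edges in that round then contribute exactly $c_km_k\ge\alpha(w_{k-1}+w_k)$ to the cut. Reserve at most two flips per cell to pay for the two sums in (D.1).

Now consider a round $t$ and a link $k\in\partial S_t$. If neither of its cells flips, its buffer edges contribute at least $2\alpha w_k$. If one of them has an unreserved flip, we charge $\alpha w_k$ to that flip, which can pay for both adjacent links. So the link receives at least $\alpha w_k$ of unreserved capacity, except in at most four rounds per link.

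In every round, $\sum_{k\in\partial S_t}\min(w_k,b)\ge b$. The unreserved capacity is therefore at least $\alpha(R-4n)b=\alpha Kb$. The cut condition holds, and the demands can be routed.

Each of the $2R$ layers of edges separates all sources from all sinks and has capacity $\mathbb P(Y=y)$, which is the total demand. Hence every flow path crosses each layer once, and every edge is saturated. The path measures for the two labels together form the required history. □

### D.2 Bins and Relays (Proof of the Upper Bound in Thm. 4.1)

Let $N=\lfloor T/30\rfloor$ and $\bar n=\lfloor\alpha hN/64\rfloor$. Since $\Lambda_T\le1$, we may assume that $T$ is large enough in terms of $\alpha$ to have $\bar n\ge1$. Then $1/\bar n\le C_\alpha h$.

**Bins.** Take an $h/4$-grid. By (B.2), $W(u)\supseteq[u_{k-1},u_{k+1}]$ for $u\in[u_k,u_{k+1}]$. Therefore

$$\sum_k\tfrac h4\Phi(u_k)\big(Q(u_{k+1})-Q(u_{k-1})\big)^2\le\omega_T. \tag{D.2}$$

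Consider the ranks $\theta=\mathbb P(p\le l/N)$, for $1\le l<N$, that lie in $(0,1)$. If $\Phi(\theta)=0$, cut $(0,1)$ at $\theta$. Otherwise cut at both ends of the grid interval containing $\theta$. There are fewer than $2N$ cuts. Each resulting bin either is a single grid interval, or has $Q$ varying by at most $1/N$ on its interior.

For a cut $e$, write $\Phi_e=\Phi(e)$, and let $\Delta_e\ge0$ be the difference between the means of $Q$ on its two adjacent bins. Then $\sum_e\Delta_e\le1$. If $e=u_k$, these bins contain the adjacent grid intervals. Each therefore has mass at least $h\Phi_e/8$, and $\Delta_e\le Q(u_{k+1})-Q(u_{k-1})+2/N$. By (D.2),

$$\mathbb E\operatorname{Var}(p\mid\text{bin of }U)\le\omega_T+N^{-2},\qquad \sum_eh\Phi_e\Delta_e^2\le8\omega_T+32N^{-2}. \tag{D.3}$$

**Relays.** Put $w_e=4\Phi_e/(\alpha N)$. Let $n_e=\min(\bar n,\lceil N\Delta_e\rceil)$, except that $n_e=1$ if $\Phi_e\Delta_e=0$. Then $n_ew_e\le h\Phi_e/16$.

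At cut $e$, insert $n_e-1$ new cells of mass $2w_e$ by randomly thinning the two adjacent bins. The $l$th new cell takes a fraction $l/n_e$ of its mass from the right bin and the rest from the left. The cut becomes $n_e$ links, each with a difference $\Delta_e/n_e$ in label means. Give each of them the weight $w_e$.

A bin donates $(n_e-1)w_e$ at each adjacent cut $e$. It thus retains at least the sum of its adjacent link weights, and what it retains forms one cell. There are at most $1+\sum_en_e\le3N$ cells.

**Routing.** Apply this random assignment independently to $U$ and $V$, obtaining cells $i$ and $j$. A link at $e$ separates them only if $e$ separates $U$ from $V$, or if one of them is a new cell at $e$. This has probability at most $2\Phi_e+4n_ew_e\le\alpha Nw_e$. Lem. D.1 applies with $K=N$ and $R\le13N$, and gives

$$\Lambda_{26N}(i,j)\le\frac{26}\alpha\sum_e\frac{\Phi_e\Delta_e^2}{n_e}\le\frac{26}{\alpha}\Big(\frac1{\bar n}\sum_e\Phi_e\Delta_e^2+\frac{\|\Phi\|_\infty}N\Big).$$

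The cell $i$ is a randomized function of $p$, so

$$\ell(p\to i)=\mathbb E\operatorname{Var}(p\mid i)\le\omega_T+N^{-2}+\sum_e2n_ew_e\Delta_e^2 .$$

The cell $j$ is a randomized function of $q$, so $\ell(j\to q)=0$. The whole history has at most $26N+2\le T$ steps, and (D.3) gives the claimed bound. □

### D.3 Evaluating the Modulus (End of Thm. 4.1 and Proof of Cor. 4.2)

Let $J_h(u)$ be the increment of $Q$ over $W(u)$, so that $\omega_T=\int J_h^2$. Since $\Phi$ is 1-Lipschitz, the set $\{u:x\in W(u)\}$ lies between the intervals centered at $x$ with radii $h\Phi(x)/(1+h)$ and $h\Phi(x)/(1-h)$. By Fubini's theorem,

$$\int J_h\,du\ge\frac{2h}{1+h}\int\Phi\,dQ=\frac h{1+h}\,\mathbb E|p-q| .$$

Cauchy–Schwarz gives $\omega_T\ge(\mathbb E|p-q|)^2/(2T)$, which completes Thm. 4.1.

For part 1 of the corollary, write $\omega_T=\iint|\{u:x,x'\in W(u)\}|\,dQ(x)\,dQ(x')$. After division by $h$, the integrand is bounded and tends to $2\Phi(x)\mathbf 1\{x=x'\}$. Hence

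$$\sqrt T\,\omega_T\to2\sum_x\Phi(x)\big(Q(x+)-Q(x-)\big)^2 .$$

The limit is positive exactly when a gap of $\mu$ is crossed with positive probability.

For part 2, the same bounds on the radii show that $(J_h/2h)\,du\to\Phi\,dQ$ weakly. If $\omega_T=O(h^2)$, these densities are bounded in $L^2$, so the limit has an $L^2$ density. Conversely, if $\Phi\,dQ=g\,du$, then $J_h(u)$ is at most $2h/(1-h)$ times the average of $g$ over $W(u)$. The Hardy–Littlewood maximal inequality gives $\omega_T\le Ch^2\|g\|_2^2$. The form involving $\rho$ follows by substituting $x=Q(u)$.

For part 3, put $\gamma=1/(1+\beta)$ and let $u_0$ be the rank of $x_0$. Then $Q'(u)\asymp|u-u_0|^{\gamma-1}$ and $\Phi(u_0)>0$. Splitting the integral at $|u-u_0|=h$ gives

$$\omega_T\asymp h^{1+2\gamma}+h^2\int_h^1s^{2\gamma-2}ds,$$

which yields the three cases. □

### D.4 Matching the Laws (Proof of the Upper Bound in Thm. 4.4)

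We may assume $T>100$. The function $\max(\Pi_p,\Pi_q)$ equals $\Pi_r$ for a variable $r\in[0,1]$ that dominates both scores in convex order. By Strassen (1965), two laws in convex order admit a martingale coupling.

Draw $Y$ with mean $r$. Using these couplings, draw $\tilde q$ and $q$ from $r$, independently of $Y$ given $r$. They are calibrated, with the laws of $p$ and $q$ respectively. Attach this construction to the original triple along $(Y,q)$. Then

$$\ell(\tilde q\to q)+\ell(q\to\tilde q)\le2\mathbb Er^2-\mathbb E\tilde q^2-\mathbb Eq^2=\zeta ,$$

and $\mathbb E(q-\tilde q)^2\le2\zeta$ by (B.1). Thm. 4.1, Lem. C.2 and $\Omega_{T-1}\le2\Omega_T$ now bound the two-way loss by $\zeta+C_\alpha(\Omega_T(p,\tilde q)+1/T)$.

Suppose $(p,\tilde q)$ crosses $I$. Either $(p,q)$ crosses the middle third of $I$, or the segment from $q$ to $\tilde q$ covers a third of $I$. Call the latter event $B_I$. For disjoint intervals, $\sum_I|I|^2\mathbf 1_{B_I}\le9(q-\tilde q)^2$. The function $H(m,x)$ decreases in $m$, and is increasing and 1-Lipschitz in $x$. Hence $\Omega_T(p,\tilde q)\le9\Omega_T(p,q)+18\zeta$. □

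## E The Least-Action Limit (Proof of Thm. 4.3)

Let $\rho$ be the common density, and write $c_1(x)=x$ and $c_0(x)=1-x$.

### E.1 From Histories to Flows

By Thm. 4.1, $L:=\liminf T\Lambda_T$ is finite. Choose calibrated histories with $T\sum_t\ell(p_{t-1}\to p_t)\to L$ along a subsequence. Interpolate each linearly to a path $Z^T$ on $[0,1]$. Draw $S$ independently and put $v^T=\dot Z^T_S$. By (B.1),

$$\mathbb E(v^T)^2=T\sum_t\mathbb ED_t^2\le2T\Gamma\to4L .$$

Bounded subsets of $H^1[0,1]$ are relatively compact in $C[0,1]$. Thus $(Y,Z^T,S,v^T)$ has a subsequential limit in law $(Y,Z,S,v)$, with $\mathbb Ev^2\le4L$. The endpoint law and the independence of $S$ pass to the limit.

For bounded continuous $F$, the identity

$$\mathbb E[F(Y,Z)(Z_s-Z_0)]=\mathbb E[F(Y,Z)\,v\,\mathbf 1\{S\le s\}]$$

passes to the limit by uniform integrability. It gives absolute continuity and the first condition in (4.1).

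When $S$ lies in step $t$, the pair $(Z^T_S,v^T)$ is a function of $(S,p_{t-1},p_t)$. We may then replace $Y$ by $r_t$ in the expectation below, which gives

$$\big|\mathbb E[(Y-Z^T_S)F(S,Z^T_S,v^T)]\big|\le\|F\|_\infty\sqrt{\Gamma/T}\to0 .$$

This proves the second condition. Hence $\mathcal A\le4L$.

### E.2 Incompressibility and a Single Balanced Step

**Lemma E.1.** *An admissible flow satisfies $\mathbb E[v\mid S,Z_S]=0$, and $(Y,Z_s)$ has the law of $(Y,p)$ for every $s$.*

*Proof.* For smooth $\phi$, we have $\mathbb E[(Y-Z_s)\phi(Z_s)]=0$ for almost every $s$, and hence for all $s$ by continuity. Differentiate and use (4.1). For almost every $s$,

$$\mathbb E[v\phi(Z_S)\mid S=s]=\mathbb E[(Y-Z_S)\phi'(Z_S)v\mid S=s]=0 .$$

This proves the first claim. It also shows that the expectation of every smooth function of $Z_s$ is constant in $s$. Calibration then determines the joint law with $Y$. □

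**Lemma E.2.** *Fix $M$. Let $f_k\ge0$, for $0<|k|\le M$, be Lipschitz functions that vanish near $a$ and $b$ and outside $[a,b]$, with $\sum_kkf_k=0$. Suppose $f_0:=\rho-\sum_{k\ne0}f_k$ is bounded away from zero on $[a,b]$. For small $\tau>0$, there are calibrated $z,z'$ with law $\mu$ such that:*

1. *the event $\{Y=y,\ z'=z+k\tau\}$ has density $c_yf_k+o(1)$ in $z$, for each $|k|\le M$;*
2. $\ell(z\to z')=\frac{\tau^2}4\big(\sum_kk^2\int f_k+o(1)\big)$.

*As $\tau\to0$, the errors are uniform in $z$, and over families with a common Lipschitz bound and common margins.*

*Proof.* For $1\le k,l\le M$, consider the loop with center $x$ that starts at $x-kl\tau/2$, takes $l$ steps of size $k\tau$, and returns by $k$ steps of size $-l\tau$. Give it the intensity

$$\lambda_{kl}(x)=\frac{f_k(x)f_{-l}(x)}{\sum_{j>0}jf_j(x)},$$

with $0/0=0$. These intensities are uniformly continuous, because each factor in the numerator is at most the denominator. They satisfy $\sum_ll\lambda_{kl}=f_k$ and $\sum_kk\lambda_{kl}=f_{-l}$.

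Put mass $c_y(x)\lambda_{kl}(x)\,dx$ with label $y$ on every step of this loop. For each label, inflow equals outflow everywhere. Let the rest of the density $c_y\rho$ stay in place; it is positive for small $\tau$. Then both scores are calibrated with law $\mu$, and claim 1 holds.

Let $r=\mathbb E[Y\mid z,z']$. On a moving step, $r$ is the weighted mean of the centers of the loops that use it. For each $(k,l)$, these centers lie symmetrically about the midpoint of the step, within distance $M^2\tau$. Hence $r-(z+z')/2=O(\tau)$, and its product with the density of the step is $o(\tau)$.

The centers of the loops that visit a given point are also symmetric about that point. Since $f_0$ is bounded away from zero, $r-z=o(\tau)$ on the mass that stays. Thus $\mathbb E(r-(z+z')/2)^2=o(\tau^2)$. Claim 2 follows from $\ell(z\to z')=\mathbb E(r-z')^2$. □

### E.3 From Flows to Histories

Fix a small $\eta>0$. We fit most of a nearly optimal flow inside steps given by Lem. E.2, and then correct the endpoints by Thm. 4.1.

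**Normalization.** Take a nearly optimal admissible flow. Change time at a rate proportional to $\mathbb E[v^2\mid S=s]^{1/2}$ plus a small constant, rescaling $v$ accordingly. Then round $v$ randomly and without bias to a fine lattice $\delta\mathbb Z$. Both operations preserve (4.1). We may thus assume

$$v\in\delta\mathbb Z,\qquad \mathbb E[v^2\mid S]\le\mathcal A+\eta .$$

We choose the remaining parameters in this order: $\epsilon$ small, $M$ large, $\beta$ small, and $n\to\infty$.

**Discrete paths.** Let $B$ be the increasing affine map from $[a,b]$ onto $[a+3\epsilon,b-3\epsilon]$. Let $\lambda<1$ be its slope, and put $\tau=\lambda\delta/n$.

Given $(Y,Z)$, draw pairs $(S_t,k_t)$ independently for $t=1,\dots,n$. Here $S_t$ is uniform on $[\frac{t-1}n,\frac tn]$, and $\delta k_t$ has the conditional law of $v$ given $(Y,Z,S=S_t)$. Put $S_{n+1}=1$ and

$$x_t=B(Z_0)+\tau\sum_{j\le t}k_j\mathbf 1\{|k_j|\le M\}.$$

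Without truncation, $x_t-B(Z_{t/n})$ is a martingale given $(Y,Z)$, with final second moment at most $\mathbb Ev^2/n$. The omitted steps have expected total length at most $\mathbb E[|v|;|v|>M\delta]$. By Kolmogorov's and Markov's inequalities and the continuity of $Z$, the event

$$E=\Big\{\max_{1\le t\le n+1}|x_{t-1}-B(Z_{S_t})|\le\epsilon^2\Big\}$$

has probability at least $1-\eta$. Shift the whole path $(x_t)$ by one independent uniform variable on $[-\epsilon,\epsilon]$.

**Their densities.** Choose a Lipschitz function $\kappa\ge0$ supported in $[-2\epsilon,2\epsilon]$, with $\kappa\ge1/(2\epsilon)$ on $[-\epsilon-\epsilon^2,\epsilon+\epsilon^2]$ and $\int\kappa\le1+2\epsilon$. Put

$$g_{t,k}(x)=\mathbb E\big[\mathbf 1\{k_t=k\}\,\kappa(x-B(Z_{S_t}))\big].$$

Lem. E.1 and the continuity and positivity of $\rho$ give

$$\sum_kk\,g_{t,k}=0,\qquad \sum_kg_{t,k}\le(1+\eta/4)\rho .$$

On $E\cap\{Y=y,k_t=k\}$, the shifted position before step $t$ has density at most

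$$\mathbb E\big[\mathbf 1\{Y=y,k_t=k\}\,\kappa(x-B(Z_{S_t}))\big]\le(1+\eta)\,c_y(x)\,g_{t,k}(x).$$

Here (4.1) replaces $\mathbf 1\{Y=y\}$ by $c_y(Z_{S_t})$, and $|x-Z_{S_t}|\le5\epsilon$ wherever the kernel is nonzero.

Retain each path in $E$ independently with probability $(1-\eta)/(1+\eta)$. The retained paths have total mass at least $1-3\eta$, and the densities above become at most $(1-\eta)c_yg_{t,k}$.

**Exact steps.** Define

$$f_{t,k}=(1-\eta)g_{t,k}\quad(0<|k|<M),\qquad f_{t,\pm M}=(1-\eta)\sum_{\pm k\ge M}\frac{|k|}Mg_{t,k}.$$

Then $\sum_kkf_{t,k}=0$ and $\sum_kk^2f_{t,k}\le\sum_kk^2g_{t,k}$. Also $f_{t,M}+f_{t,-M}\le\|\kappa\|_\infty\mathbb Ek_t^2/M^2$, which is small uniformly in $t$ and $n$.

Add to each of these $2M$ functions the same Lipschitz bump of height $\beta$, equal to $\beta$ on $[a+\epsilon,b-\epsilon]$ and vanishing near $a$ and $b$. For large $M$ and small $\beta$, the remainder $f_{t,0}=\rho-\sum_{k\ne0}f_{t,k}$ and the energy satisfy

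$$f_{t,0}\ge(1-\eta)\Big(g_{t,0}+\sum_{|k|>M}g_{t,k}\Big)+\frac\eta2\rho,\qquad \delta^2\sum_kk^2\int f_{t,k}\le\mathcal A+2\eta .$$

The Lipschitz constants and margins are uniform in $t$ and $n$. Apply Lem. E.2 at each $t$. For large $n$, its law of $(Y,z,z')$ dominates the corresponding step of the retained paths. The bump absorbs the $o(1)$ error on moving steps, and $\eta\rho/2$ absorbs it on the mass that stays.

Subtract the retained paths from these step laws. The remainders are nonnegative and have matching marginals in $(Y,z_t)$, so they glue to a measure on paths. Adding back the retained paths gives a history $z_0,\dots,z_n$ with exactly the step laws of Lem. E.2. Its total loss is at most

$$\frac{\mathcal A+2\eta+o(1)}{4n}.$$

**Endpoints.** On retained paths, $z_0$ and $z_n$ are within $5\epsilon$ of $Z_0$ and $Z_1$. Couple the other paths with the remaining mass of $(Y,p,q)$, label by label. Both $(p,z_0)$ and $(z_n,q)$ are then calibrated pairs with common law $\mu$. Their crossing profiles are at most $3\eta+5\epsilon\|\rho\|_\infty\le4\eta$.

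Since $Q$ is Lipschitz, Thm. 4.1 connects each pair in $m=\lceil\sqrt\eta\,n\rceil$ steps with loss at most $C(\eta/m+m^{-2})$, where $C$ depends only on $\mu$. The combined history has $n+2m$ steps. As $\Lambda_T$ is nonincreasing,

$$\limsup_{T\to\infty}T\Lambda_T\le(1+2\sqrt\eta)\Big(\frac{\mathcal A+2\eta}4+2C\sqrt\eta\Big).$$

Letting $\eta\to0$ and combining with App. E.1 proves the theorem. □
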